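# Optimal Regret Rates for Almost Every Function with Deterministic Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast almost every function of a given smoothness can be maximized from exact evaluations. "Almost every" is meant in the sense of prevalence, so there is no prior and no assumption on the shape of the peak. In the reproducing kernel Hilbert space of the Matérn-$\nu$ kernel on $[0,1]^d$, the minimax regret after $t$ evaluations is of order $t^{-\nu/d}$. We show that an exponential rate is attainable for almost every function in this space if and only if $\nu\ge 3/2$, in every dimension. Below the threshold we find the exact polynomial exponent, with a lower bound against all algorithms. We also find the exact exponent of the cumulative regret, which vanishes for $\nu\ge d/(d+1)$, whereas the worst case requires $\nu\ge d$. A single parameter-free search attains the optimal simple regret exponent in all Besov, Sobolev and Hölder spaces above the continuity threshold.

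## 1. Introduction

Consider a continuous function $f$ on $\mathcal D=[0,1]^d$ that can be evaluated exactly at adaptively chosen points $x_1,x_2,\dots$. The task is to approach a maximizer $x_M$. With $\Delta(x)=f(x_M)-f(x)$, the simple and cumulative regret are

$$r_t=\min_{i\le t}\Delta(x_i),\qquad R_T=\sum_{t\le T}\Delta(x_t).$$

There are two theories of this problem, and their predictions are far apart. In the first, $f$ is an arbitrary element of a ball in a function space. For the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS), the best simple regret is then of order $t^{-\nu/d}$ (Novak, 1988; Bull, 2011). For $\nu<d$ the cumulative regret is of order $T^{1-\nu/d}$, up to logarithms (Vakili, 2022; Iwazaki, 2025).

In the second theory, one assumes that the peak of $f$ has a regular shape and obtains exponential or nearly exponential rates (Munos, 2011; de Freitas et al., 2012; Kawaguchi et al., 2015; Bartlett et al., 2019). For an interior maximum, the assumption of (de Freitas et al., 2012) is that, near $x_M$,

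$$c_2\|x-x_M\|^2\le\Delta(x)\le c_1\|x-x_M\|^2.\tag{†}$$

Those authors argue by counting codimensions that (†) is typical of smooth Gaussian process (GP) samples. They also ask whether a tree search could do as well without the GP.

This raises the question of which theory describes a typical function when there is no prior at all. We answer it with matching upper and lower bounds. The minimax exponent is needed only on a null set. The exponential theory describes almost every function in the Matérn RKHS precisely when $\nu\ge3/2$, although for $\nu\le2$ such functions need not be twice differentiable. For smaller $\nu$ neither theory gives the right exponent.

The closest algorithms are SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019), and ours is a variant of the latter. Their guarantees are stated in terms of a near-optimality dimension, which is an assumption on $f$. Our contribution is to determine the typical value of the corresponding quantity and to show that no algorithm does better. Grill et al. (2018) bound such a quantity for one prior, Brownian motion.

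Almost every function in a Sobolev space has been studied for its regularity (Fraysse & Jaffard, 2006) and for statistical estimation (Fraysse, 2013). In estimation, minimax rates turn out to be typical, so optimization behaves differently. Our upper bounds perturb an arbitrary function at random, as in smoothed analysis (Spielman & Teng, 2004; see Cortild & Cartis, 2026, for continuous optimization). Our lower bound covers every possible law of the perturbation.

## 2. Bandits without a prior

### 2.1. Function spaces

Fix $1\le p\le\infty$ and $\nu>0$, and let $s=\nu+d/p$. Throughout, $X$ is a Banach space of functions on $\mathcal D$ that lies, with continuous embeddings, between two Besov spaces:

$$B^s_{p,1}\subseteq X\subseteq B^s_{p,\infty}.\tag{1}$$

The main example is the Matérn-$\nu$ RKHS $\mathcal H_\nu$, which is the Sobolev space $H^{\nu+d/2}$ and has $p=2$. Hölder and Lipschitz spaces have $p=\infty$.

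We use two standard facts (Meyer, 1992).

- **Bumps.** Let $\psi$ be smooth with compact support and let $\ell\le1$. If the functions $\psi((\cdot-y_n)/\ell)$ have boundedly overlapping supports, then
$$\Big\|\sum_n c_n\psi\big((\cdot-y_n)/\ell\big)\Big\|_X\le C\ell^{-\nu}\|c\|_p.\tag{2}$$
- **Wavelets.** Each $f\in X$ has an expansion in compactly supported wavelets of class at least $C^2$, normalized in the supremum norm. Its coefficients at scale $2^{-i}$ have $\ell^p$ norm at most $C2^{-i\nu}\|f\|_X$.

The faces of $\mathcal D$ include $\mathcal D$ itself. For faces of dimension $j\ge1$ we put

$$s_j=\nu+j/p,\qquad \gamma_j=\min(s_j,2).$$

### 2.2. Almost every function

We use the standard extension of Lebesgue null sets to infinite dimensions (Christensen, 1972; Hunt et al., 1992). A Borel set $N\subseteq X$ is *shy* if some compactly supported Borel probability measure $\mu$ on $X$ satisfies $\mu(N-f)=0$ for all $f\in X$. Subsets of shy sets are also called shy. A property holds for *almost every* $f$ if it fails only on a shy set.

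This notion is translation invariant and stable under countable unions. In finite dimensions it coincides with "Lebesgue almost every".

### 2.3. The algorithm

Let $\mathcal L_k=\mathcal D\cap2^{-k}\mathbb Z^d$. As in (de Freitas et al., 2012), the search alternates between refining a lattice and discarding points. It discards by rank, so it needs no confidence bounds and no knowledge of $X$.

---

**Algorithm 1** Interleaved Beams

A *beam of width $W$* evaluates $f$ on $\mathcal L_0$ and keeps the best $W$ points, or all of them if there are fewer. Then, for $k=1,2,\dots$:

- **Refine:** evaluate every point of $\mathcal L_k$ within $\ell^\infty$ distance $2^{-k}$ of a kept point.
- **Select:** keep only the best $W$ of these, breaking ties lexicographically.

Run the beams of widths $2^i$, $i\ge1$, side by side. In round $n=1,2,\dots$, give one evaluation to each beam $i$ such that $i^2$ divides $n$.

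---

## 3. Analysis

A search is slow when a narrow peak hides in a large region of nearly optimal points. Smoothness limits the number of narrow peaks. Our first estimate shows that, after a random linear tilt, a small set of points is unlikely to meet a large near-optimal region.

**Proposition 1 (Tilt Bound)** *Let $f$ be continuous on a compact set $F\subset\mathbb R^j$, let $Y\subseteq F$ be finite, and let $\eta>0$ and $0<\delta<1$. Draw $v$ uniformly from $[-1,1]^j$. Let $\mathcal N_v$ be the set of points where $f+\langle v,\cdot\rangle$ is within $\eta$ of its maximum.*

*With probability at least $1-C\delta$, either $\mathcal N_v\cap Y=\varnothing$, or $\mathcal N_v$ lies in an ellipsoid that contains a ball of radius $\eta$ and has volume at most*
$$C\delta^{-j-1}|Y|\,\eta^j.$$
*The constant $C$ depends only on $j$.*

### 3.1. The optimal rate

Define

$$z_j=\max_{0<b\le\gamma_j}\left[\frac j\nu-\frac jb-\frac{j^2}{\nu p}\Big(1-\frac1b\Big)_+\right]_+,\qquad z=\max_{1\le j\le d}z_j.\tag{3}$$

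This is always smaller than the minimax exponent $d/\nu$.

**Theorem 2** *Let $X$ satisfy (1).*

*(a) For almost every $f\in X$, Algorithm 1 satisfies $r_t=\mathcal O(t^{-1/z'})$ for every $z'>z$.*

*(b) Let $0<z'<z$, and take any algorithm, possibly randomized. The set of $f$ in the unit ball of $X$ for which, almost surely, $r_t\ge t^{-1/z'}$ infinitely often is not shy.*

*(c) If $X=\mathcal H_\nu$ and $\nu\ge3/2$, then for almost every $f$ there are $A,\tau>0$ such that Algorithm 1 satisfies $r_t\le Ae^{-\tau t}$.*

*(d) If $p=\infty$, there is $c>0$ such that, for almost every $f$, Algorithm 1 satisfies $r_t=\mathcal O(e^{-t^c})$.*

*Among functions whose maximizers are interior, (a) and (b) hold with $z_d$ in place of $z$. If $d\ge2$, then (c) holds among these functions for all $\nu\ge1$.*

**Corollary 3** *For $X=\mathcal H_\nu$ we have $z_j=j(1/\nu-1)_+$ for $j\ge2$, and*

$$z_1=\begin{cases}\dfrac1{\nu(2\nu+1)}&\nu\le\frac12,\\[2mm]\dfrac{(3-2\nu)_+}{2\nu(2\nu+1)}&\nu\ge\frac12.\end{cases}$$

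*Hence some algorithm converges exponentially for almost every $f$ if and only if $\nu\ge3/2$.*

*The infimum of the exponents $\xi\ge0$ for which some algorithm has $R_T=\mathcal O(T^\xi)$ for almost every $f$ is $1-1/\max(z,1)$. It vanishes if and only if $\nu\ge d/(d+1)$.*

For $d\ge2$, the simple regret rates compare as follows, up to $t^{o(1)}$ in the polynomial entries.

| $\nu$ | Worst case | Almost every $f$ | Almost every $f$ with interior maximum |
|---|---|---|---|
| $1/2$ | $t^{-1/(2d)}$ | $t^{-1/d}$ | $t^{-1/d}$ |
| $1$ | $t^{-1/d}$ | $t^{-6}$ | $\mathcal O(e^{-\tau t})$ |
| $3/2$ | $t^{-3/(2d)}$ | $\mathcal O(e^{-\tau t})$ | $\mathcal O(e^{-\tau t})$ |

**Remark 4** *For $\nu<2$, the exponential rate cannot be certified by an envelope that is valid on the whole unit ball. Suppose that $\|f\|_X<1$ and that (†) holds at an interior maximum. If $B(x_M,\sqrt\varepsilon)$ contains an unsampled ball of radius $C\varepsilon^{1/\nu}$, then (2) lets us add a bump there that raises the maximum by $2\varepsilon$ and keeps the norm below $1$. Certifying accuracy $\varepsilon$ therefore takes $\Omega(\varepsilon^{-d(1/\nu-1/2)})$ evaluations.*

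### 3.2. Remarks on the main theorem

#### 3.2.1. On what the theorem asserts

**A. The local assumption.** The proof of (c) shows that, in the stated ranges, (†) holds for almost every $f$ with an interior maximum. Guarantees that rest on a quadratic peak, including noisy ones such as (Grill et al., 2015), therefore apply to almost every such function.

**B. Other priors.** Part (c) uses only linear perturbations. It thus holds almost surely under any prior on $\mathcal H_\nu$, Gaussian or not, that includes an independent linear trend with a density. Note that $\nu$ indexes the RKHS. Samples of a Matérn GP are rougher than the elements of its RKHS in the Sobolev scale.

**C. The boundary.** The threshold $3/2$ comes from the edges of the cube. On a face of dimension $j$, the critical condition is the embedding $H^{\nu+j/2}\subset W^{2,j}$. This means $\nu\ge3/2$ for $j=1$ and $\nu\ge1$ for $j\ge2$.

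**D. Constants.** The constants in (a), (c) and (d) depend on $f$, as the minimax bounds force them to. Part (b) rules out a better guarantee for almost every function. It does not say that almost every function is hard.

#### 3.2.2. Outline of the proof

The cost of Algorithm 1 is governed by the rank of the lattice point nearest to $x_M$. If the lattice points around $x_M$ lose $\eta$, then $f$ is far from affine there. The space $X$ allows only a limited number of such places, and a tilt does not move them. Proposition 1 turns this count into a bound on the rank. An isolation argument gives a second bound, and the two together produce (3).

For the lower bound, the perturbation is arbitrary and may move the maximum. We build nested concave caps that follow its unknown slope through all scales. At a sparse sequence of scales, the caps are narrowed into needles at random positions. The last term of (3) reflects the cost, in norm, of providing a needle for every slope.

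## 4. Discussion

For almost every function in $\mathcal H_\nu$, the optimal polynomial exponent stops depending on the dimension once $\nu\ge1$, and exponential convergence becomes possible at $\nu=3/2$. The GP assumption can thus be removed, as (de Freitas et al., 2012) hoped, and Theorem 2(b) marks the limit of doing so.

We have not determined the subpolynomial factors in (a), and we do not claim that the rates in (c) and (d) are the fastest possible. We also leave open the exponents below the threshold when observations are noisy.

## Appendix

### A. Proof of Proposition 1

The covering below is in the spirit of the cap coverings of (Bárány & Larman, 1988).

Let $\Delta_v(x)\ge0$ be the suboptimality of $x$ for $f+\langle v,\cdot\rangle$. It is convex in $v$, and $\Delta_v(x)-\Delta_v(y)$ is affine in $v$ with gradient $y-x$. Put
$$C_y(u)=\{v\in[-1,1]^j:\Delta_v(y)\le u\eta\},\qquad L=8j+8.$$
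Consider only those $y\in Y$ with $C_y(1)\neq\varnothing$. By John's theorem there are a point $o_y$ and a centred ellipsoid $E_y$ with
$$o_y+E_y\subseteq C_y(2)\subseteq o_y+jE_y.$$
Shrinking $C_y(L)$ by the factor $1/L$ towards a point of $C_y(1)$ gives a subset of $C_y(2)$. Hence $|C_y(L)|\le C|E_y|$.

**Covering.** Suppose that $o_y+E_y/2$ and $o_{y'}+E_{y'}/2$ share a point $v_0$. The affine function $\Delta_v(y')-\Delta_v(y)$ is at most $2\eta$ at $v_0$ and at least $-2\eta$ on $v_0+E_y/2$. So $|\langle e,y-y'\rangle|\le8\eta$ for all $e\in E_y$. Since $C_y(2)\subseteq v_0+(j+\frac12)E_y$, it follows that $C_y(2)\subseteq C_{y'}(L)$.

Choose a maximal set $Y'$ for which the sets $o_y+E_y/2$ are disjoint. Then the sets $C_y(L)$, $y\in Y'$, cover every $v$ with $\mathcal N_v\cap Y\ne\varnothing$, and their volumes sum to at most $C$.

**Exceptional tilts.** Remove those $C_y(L)$ whose volume is at most $\delta/|Y|$. From each of the others, remove the part outside its image under the contraction of ratio $1-\delta$ about $o_y$. The total volume removed is at most $C\delta$.

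For each remaining covered $v$, convexity gives a $y$ with $v+\delta E_y\subseteq C_y(L)$ and $|E_y|\ge\delta/(C|Y|)$. If $x\in\mathcal N_v$ and $e\in\delta E_y$, then
$$-L\eta\le\Delta_{v+e}(x)-\Delta_{v+e}(y)\le\eta-\langle e,x-y\rangle.$$
Thus $\mathcal N_v\subseteq y+(L+1)\eta\delta^{-1}E_y^\circ$, where $E_y^\circ$ is the polar ellipsoid. The product $|E_y||E_y^\circ|$ depends only on $j$, which gives the volume bound. The inclusion $E_y\subseteq[-1,1]^j$ gives the ball. ∎

### B. Four lemmas

For $y\in\mathcal L_k$, let $\beta_k(y)$ be the uniform distance from $f$ to the affine functions on $\mathcal D\cap(y+2^{-k}[-2,2]^d)$. A tilt does not change it.

**Lemma 5 (Few rough points)** *Let $F$ be a face of dimension $j$, and let $p\le q\le\infty$ satisfy $\nu+j/q<2$. Then*
$$\big\|(\beta_k(y))_{y\in\mathcal L_k\cap F}\big\|_q\le C2^{-k\nu}\|f\|_X.$$
*If $\nu\ge2$, then $\beta_k(y)\le C(k+1)4^{-k}\|f\|_X$ for all $y$.*

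*Proof.* Let $c_i(y)$ be the largest absolute coefficient of a wavelet of scale $2^{-i}$ whose support meets the cube around $y$. Replace the layers $i\le k$ by their first-order Taylor polynomials and drop the others. This gives
$$\beta_k(y)\le C\sum_{i\le k}4^{i-k}c_i(y)+C\sum_{i>k}c_i(y).$$
Each wavelet meets the cubes of at most $C\max(1,2^{(k-i)j})$ points of $\mathcal L_k\cap F$. The norm is therefore at most $C\|f\|_X$ times
$$\sum_{i\le k}2^{-(k-i)(2-j/q)}2^{-i\nu}+\sum_{i>k}2^{-i\nu}.$$
Both claims follow, the second with $q=\infty$. ∎

The next lemma uses classical arguments. For the quadratic lower bound, compare (Drusvyatskiy & Lewis, 2011). The upper bound is the Alexandrov–Bakelman–Pucci argument, as in the maximum principle of (Bony, 1967).

**Lemma 6 (Generic tilts)** *Let $f$ be continuous on $\mathcal D$. For Lebesgue almost every $v\in\mathbb R^d$, the function $f+\langle v,\cdot\rangle$ has a unique maximizer $x_M$. If $F$ is the face with $x_M$ in its relative interior, then for some $c>0$,*
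$$\Delta_v(x)\ge c\|x-x_M\|^2,\qquad\Delta_v(x)\ge c\operatorname{dist}(x,F)\qquad(x\in\mathcal D).\tag{4}$$
*If also $j=\dim F\ge1$ and $f|_F\in W^{2,j}$, then $\Delta_v(x)\le C\|x-x_M\|^2$ on $F$.*

*Proof.* The function $\Phi(v)=\max_x(f(x)+\langle v,x\rangle)$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $v$. At such a $v$, the maximizer $x_M=\nabla\Phi(v)$ is unique, and
$$\Phi(v+e)\le\Phi(v)+\langle e,x_M\rangle+C\|e\|^2\quad\text{for all }e.$$
Hence $\Delta_v(x)\ge\langle e,x-x_M\rangle-C\|e\|^2$. Optimizing over $e$ gives the first inequality.

Next fix $v_2,\dots,v_d$. The set of $v_1$ for which the maximum is attained on the facet $\{x^{(1)}=0\}$ is closed under decreasing $v_1$. Except at its endpoint, $v_1$ can be raised by some $c>0$ without changing the maximum, and then $\Delta_v(x)\ge cx^{(1)}$. Applying this to each facet that contains $F$ gives the second inequality.

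For the last claim, identify $F$ with $[0,1]^j$ and $v$ with its tangential part. Take smooth $f_n\to f$ in $W^{2,j}(F)$, hence uniformly. Let $O$ be an open subset of $(0,1)^j$. If the unique maximizer lies in $O$, then $-v\in\nabla f_n(O)$ for all large $n$. Fatou's lemma and the area formula give
$$|\{v:x_M\in O\}|\le\liminf_n\int_O|\det\nabla^2f_n|\le C\int_O\|\nabla^2f\|^j.$$
So for almost every $v$, the maximizer avoids any prescribed null subset of $(0,1)^j$. A function in $W^{2,j}$ has a second-order Taylor expansion almost everywhere (Calderón & Zygmund, 1961). The expansion at $x_M$ proves the claim. ∎

We now define the perturbation. Take a smooth $0\le\psi\le1$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Let $v$ be uniform on $[-1,1]^d$, and let the $\zeta_{F,i,y}$ be independent standard exponential variables. Set
$$g(x)=\langle v,x\rangle+\sum_{F:\,\dim F\ge1}\ \sum_{i\ge1}i^{-3}2^{-is_{\dim F}}\sum_{y\in\mathcal L_i\cap F}\zeta_{F,i,y}\,\psi(2^i(x-y)).\tag{5}$$

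By (2), layer $i$ has expected norm $\mathcal O(i^{-2})$. So the series converges in a separable subspace of $X$, and its law is tight. Conditioning on a compact set of positive probability yields the following criterion: *a Borel property holds for almost every function if, for each $f_0\in X$, it holds almost surely for $f_0+g$.*

The next lemma is an isolation argument (Mulmuley et al., 1987), with the exponential shift of (Kalai & Vempala, 2005).

**Lemma 7 (Isolation)** *Let $f=f_0+g$, and let $F$ be a face of dimension $j\ge1$. Almost surely, for all large $i$, the set*
$$\{x\in F:f(x)>\max_Ff-i^{-3}2^{-is_j}\}$$
*is covered by $i^2$ cubes of side $2^{-i}$.*

*Proof.* Call $y\in\mathcal L_i\cap F$ active if the cube of side $2^{-i}$ centred at $y$ meets this set. If $y$ is active, then adding $1$ to $\zeta_{F,i,y}$ forces all maximizers on $F$ into $y+2^{-i}(-1,1)^d$. This shift divides the density by $e$. So the probability that $y$ is active is at most $e$ times the probability that all maximizers lie in that open cube.

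Each point lies in at most $2^j$ of these open cubes. The expected number of active points is therefore at most $e2^j$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

Let $y_k\in\mathcal L_k$ be obtained by rounding the coordinates of $x_M$. Its rank is
$$N_k=|\{y\in\mathcal L_k:f(y)\ge f(y_k)\}|.$$

**Lemma 8 (Ranks control the search)** *If $W\ge1$ and $N_m\le W$ for all $m<k$, then Algorithm 1 evaluates $y_k$ within $C(k+1)W\ln^2(2W)$ evaluations.*

*Proof.* Each coordinate of $y_{m+1}-y_m$ is a multiple of $2^{-m-1}$ of size at most $\frac34 2^{-m}$, hence at most $2^{-m-1}$. By induction, a beam of width $2^i\ge W$ keeps $y_0,\dots,y_{k-1}$ and evaluates $y_k$. It uses at most $3^d2^i$ evaluations per level. After $n$ rounds it has received $\lfloor n/i^2\rfloor$ evaluations, out of at most $2n$ in total. ∎

### C. Proof of the upper bounds in Theorem 2

If the maximizer is a vertex, it is found on $\mathcal L_0$. Otherwise let $F$ be the face of Lemma 6, and note that $y_k\in F$.

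**Part (c).** The restriction of $\mathcal H_\nu$ to a face of dimension $j$ is $H^{\nu+j/2}$. This embeds in $W^{2,j}$ when $j=1$ and $\nu\ge3/2$, and when $j\ge2$ and $\nu\ge1$. By Lemma 6, almost every tilt of any $f_0$ then has $\Delta(y_k)\le C4^{-k}$. By (4), the ranks $N_k$ are bounded. Lemma 8 gives regret $C4^{-k}$ after $\mathcal O(k)$ evaluations. For an interior maximizer, only $j=d$ is needed.

**Parts (a) and (d).** Let $f=f_0+g$, with $g$ as in (5), and put $h=2^{-k}$. We write $\lesssim$ for an inequality that holds almost surely for all large $k$, up to a random constant and a fixed power of $k$.

Take a closed lattice cell of $F$ of side $h$ that contains $x_M$ and has $y_k$ as a corner. Let $\eta_k$ be the largest value of $\Delta$ at its corners. For large $k$, the reflection $2x_M-y$ of each corner $y$ lies in $F$, so
$$\Delta(y)\le2f(x_M)-f(y)-f(2x_M-y)\le4\beta_k(y_k).$$
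Together with (4), this gives
$$ch^2/4\le\eta_k\le4\beta_k(y_k).\tag{6}$$

If $\nu\ge2$, then Lemma 5 and (4) give $N_k\lesssim1$. Assume now that $\nu<2$. Let $\eta=2^{-m}$ satisfy $\eta/2<\eta_k\le\eta$. By (6) and Lemma 5, we have $\eta\lesssim h^\nu$, and $1\le m\le3k$ for large $k$.

Set $F'=F$ if $\eta<ch$, and $F'=\mathcal D$ otherwise. Let $j=\dim F'$. By (4), every point counted by $N_k$ lies in $F'$ and has $\Delta\le\eta$.

*First bound.* Use Lemma 7 if $s_j<2$, with the largest $i$ such that $i^{-3}2^{-is_j}>\eta$. Use (4) if $s_j\ge2$. In both cases,
$$N_k\lesssim1+(\eta^{1/\gamma_j}/h)^j.\tag{7}$$

*Second bound.* By (6), $y_k$ belongs to
$$Y=\{y\in\mathcal L_k\cap F':\beta_k(y)>\eta/8\}.$$
For fixed $F'$, $k$ and $m$, this set does not depend on $v$. Apply Proposition 1 conditionally on the $\zeta$ variables, with $\delta=k^{-3}$, to all faces and all $1\le m\le3k$. The failure probabilities are summable in $k$. So the $\eta$-optimal points of $F'$ lie in an ellipsoid $\mathcal E$ of volume $\lesssim|Y|\eta^j$.

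If $F'=F$, then $\mathcal E$ contains the chosen cell. Otherwise it contains a ball of radius $\eta\ge ch$. In either case it contains an axis-parallel cube of side $c'h\le h$. The translates of this cube centred at the lattice points in $\mathcal E$ have disjoint interiors and lie in a translate of $2\mathcal E$. Hence $N_k\lesssim|\mathcal E|/h^j$. For any finite $q$ allowed in Lemma 5, we obtain
$$N_k\lesssim(\eta/h)^j(h^\nu/\eta)^q.\tag{8}$$

*Combining the bounds.* Put $u=h^\nu/\eta\gtrsim1$. Then (7) and (8) read
$$N_k\lesssim1+\eta^{j/\gamma_j-j/\nu}u^{-j/\nu},\qquad N_k\lesssim\eta^{j-j/\nu}u^{q-j/\nu}.$$
If $p=\infty$, then $\gamma_j=\nu$ and the first bound gives $N_k\lesssim1$. Otherwise take $q=p$ if $s_j<2$. If $s_j\ge2$, define $q$ by $\nu+j/q=2-\epsilon$, with $\epsilon>0$ small. There are three cases for the exponent of $1/\eta$.

- If $\gamma_j\le1$, the first bound gives the term $b=\gamma_j$ of (3).
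- If $\gamma_j>1$ and $q\le j/\nu$, the second bound gives the term $b=1$.
- If $\gamma_j>1$ and $q>j/\nu$, then either $N_k\lesssim1$, or we may drop the $1$ and take the geometric mean with weight $j/(\nu q)$ on the second bound. This eliminates $u$ and gives the exponent
$$\frac j\nu-\frac j{\gamma_j}-\frac{j^2}{\nu q}\Big(1-\frac1{\gamma_j}\Big).$$
It is the term $b=\gamma_j$ if $s_j<2$, and it equals $j\epsilon/(2\nu)$ otherwise.

Since $\eta_k$ decays at least geometrically in $k$, we conclude that
$$N_k\le\eta_k^{-z-o(1)}.\tag{9}$$
For an interior maximizer we always have $j=d$, so $z_d$ may replace $z$.

The first level with $\eta_k\le\varepsilon$ is $\mathcal O(\ln(1/\varepsilon))$, and all earlier ranks are at most $\varepsilon^{-z-o(1)}$. Lemma 8 proves (a). When $p=\infty$, these ranks are at most a fixed power of $\ln(1/\varepsilon)$, up to a constant, which proves (d). ∎

### D. Proof of the lower bound in Theorem 2

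Choose $j$ with $z'<z_j$, taking $j=d$ for the interior statement. Then $p<\infty$. By (3) there is $b<\gamma_j$ with
$$\theta:=b-\nu-j(b-1)_+/p>\nu bz'/j.$$
In particular $\nu<b<2$. Fix $\theta'$ and $\theta''$ with $\nu bz'/j<\theta''<\theta'<\theta$. Fix also a finite $q\ge p$ with $b<\nu+j/q<2$.

Suppose that the set in (b) is shy, with witness $\mu$, and let $g\sim\mu$. By restricting and translating $\mu$, we may assume that $\|g\|_X\le\varsigma$, with $\varsigma$ as small as we wish. We will construct an independent random $f_0$ such that $f_0+g$ belongs to the set with probability at least $1/2$. This contradicts Fubini's theorem.

Below, $C$ and $C_*$ depend only on $d$, while $C'$ may also depend on $X$ and $q$. We choose a small $\lambda$ first, then $a_0$, and then $\varsigma$.

**Step 1: the construction.** Write $x=(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}$, and identify $\mathbb R^j$ with $\{x''=0\}$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B(0,\frac12)$ and supported in $B(0,1)$. Define the cap
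$$\Psi(u)=\chi(u)\Big(1-\tfrac12\|u'\|^2-\tfrac1{2d}\textstyle\sum_nu''_n\Big).$$
It takes values in $[0,1]$ when $u''\ge0$.

Let $I=\{1!,2!,3!,\dots\}$. Put $\kappa_i=\frac14\lambda^{\theta''i/\nu}$ for $i\in I$, and $\kappa_i=\frac14$ otherwise. The heights, spacings and radii of the caps are
$$a_i=a_0\lambda^{bi},\qquad\ell_0=\tfrac18,\qquad\rho_{i+1}=\lambda\ell_i,\qquad\ell_{i+1}=\kappa_{i+1}\rho_{i+1}.$$
Their curvatures and tolerances are
$$K_i=a_i/\ell_i^2,\qquad\delta_i=\lambda^2a_i=K_i\rho_{i+1}^2.$$
Note that $\delta_{i-1}=\lambda^{2-b}a_i$, which also defines $\delta_{-1}$. For small $\lambda$ we have $\sum_{r\le i}K_r\le2K_i$ and $\delta_i\le\delta_{i-1}/2$.

Let the shifts $S_i$ be uniform on $[0,1)^j$ and let $U$ be uniform on $[\frac14,\frac34]^j$, all independent. Put $V_0=\{0\}$. The children of $w\in V_i$ are the points of $\rho_{i+1}(\mathbb Z^j+S_{i+1})$ within distance
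$$C_*(\lambda^{2-b}+\lambda)\ell_i\tag{10}$$
of $w$, where $C_*$ is fixed in Step 3. The children of all these nodes form $V_{i+1}$.

Each $w\in V_i$ has a ball $B(U+w,\ell_i)$. The balls of one level are disjoint. For small $\lambda$, the balls of all descendants of $w$ lie in $B(U+w,\ell_i/4)$. Define
$$\phi_i(x)=a_i\sum_{w\in V_i}\Psi\Big(\frac{x-U-w}{\ell_i}\Big),\qquad f_0=\sum_{i\ge0}\phi_i.$$

A node has at most $C\lambda^{-j(b-1)_+}$ children. By (2), for small $\lambda$,
$$\|\phi_i\|_X\le C'a_i\ell_i^{-\nu}|V_i|^{1/p}\le C'a_0\lambda^{\theta'i-\theta''\sum_{r\in I,\,r\le i}r}.$$
The sum in the exponent is at most $(1+o(1))i$, so these bounds are summable. Choose $a_0$ so that $\|f_0\|_X\le\frac12$. Take $\varsigma\le\frac12$ small enough that $2\|g\|_\infty\le\delta_0$.

**Step 2: the perturbation is nearly affine on the relevant caps.** Call $w\in V_m$ *good* if some affine function is within $\delta_m$ of $g$ on $B(U+w,\ell_m)\cap\mathcal D$. The root is good.

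Call a chain of descendants $w_0,\dots,w_i$ *admissible* if, for every $m<i$, the node $w_m$ is good with an affine function $A_m$ that satisfies
$$\Big\|\nabla'A_m-\sum_{r\le m}K_r(w_{m+1}-w_r)\Big\|\le12d\,K_m\rho_{m+1}.\tag{11}$$
Here $\nabla'$ is the gradient in $x'$. Let $\mathcal G$ be the event that every admissible chain ends in a good node. We show that $\mathbb P(\mathcal G)\ge\frac12$, conditionally on $g$ and the shifts.

Let $Z_i\subseteq[0,1]^j$ be the set of locations at which a node of level $i$ would not be good. Put $\omega=j+q(\nu-b)>0$. We have $\ell_i\le\lambda^i$, and so $\delta_i\ge\lambda^2a_0\ell_i^b$. Lemma 5, at the dyadic scale in $[\ell_i,2\ell_i)$, gives
$$|Z_i|\le C'\ell_i^j\big(\varsigma\ell_i^\nu/\delta_i\big)^q\le C'\big(\varsigma/(\lambda^2a_0)\big)^q\lambda^{\omega i}.$$

Fix a location $y$, and count the chains $w_0,\dots,w_i$ that are admissible for $U=y-w_i$. Each $A_m$ approximates $g$ on $B(y,\ell_m/2)\cap\mathcal D$. So $y$ determines $\nabla A_m$ up to an error $C\delta_m/\ell_m\le CK_m\rho_{m+1}$. Given $w_0,\dots,w_m$, condition (11) then confines $w_{m+1}$ to a ball of radius $C\rho_{m+1}$. There are thus at most $C^i$ such chains.

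The density of $U$ is at most $2^j$. Summing over chains and substituting $y=U+w_i$, we get
$$\mathbb P(\mathcal G^c)\le2^j\sum_{i\ge1}C^i|Z_i|\le\tfrac12,$$
provided that $C\lambda^\omega\le\frac12$ and $\varsigma$ is small.

**Step 3: every layer raises the maximum.** Put $H_i=g+\sum_{m\le i}\phi_m$ and $M_i=\max_{\mathcal D}H_i$, with $H_{-1}=g$. We claim that on $\mathcal G$,
$$M_i-M_{i-1}\ge a_i-4d\,\delta_{i-1}\ge a_i/2\qquad(i\ge0).\tag{12}$$
The second inequality holds for small $\lambda$. The first holds for $i=0$ because $2\|g\|_\infty\le\delta_0$.

Assume the claim up to level $i$, and let $x$ maximize $H_i$. Since $\phi_r\le a_r$, for every $0\le m\le i$ we have
$$H_m(x)\ge M_i-\sum_{m<r\le i}a_r\ge M_m-8d\,\delta_m.\tag{13}$$
It follows that
$$\phi_m(x)\ge H_m(x)-M_{m-1}\ge(1-8d\lambda^{2-b})a_m.$$
For small $\lambda$, the point $x$ therefore lies within $\ell_m/8$ of $U+w_m$ for some $w_m\in V_m$. These nodes form a chain. We show by induction on $m$ that it is admissible.

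Suppose that $w_0,\dots,w_m$ is admissible. On $\mathcal G$, the node $w_m$ is then good, with some affine function $A_m$. On $B(U+w_m,\ell_m/2)\cap\mathcal D$, the function $H_m$ is within $\delta_m$ of
$$P_m=A_m+\sum_{r\le m}\phi_r.$$
On this set, $P_m$ is the sum of an affine function of $x''$ and a quadratic in $x'$ with Hessian $-(\sum_{r\le m}K_r)\,\mathrm{Id}$.

Move from $x$ a distance $\rho_{m+1}$ in the direction of $\nabla'P_m(x)$. This raises $H_m$ by at least $\rho_{m+1}\|\nabla'P_m(x)\|-3\delta_m$. By (13),
$$\|\nabla'P_m(x)\|=\Big\|\nabla'A_m-\sum_{r\le m}K_r(x'-U-w_r)\Big\|\le(8d+3)K_m\rho_{m+1}.\tag{14}$$
If $m<i$, then $\|x'-U-w_{m+1}\|\le\rho_{m+1}/4$, so (14) implies (11). This completes the inner induction. For $m=i$, the point $x$ is an exact maximizer, so (14) holds with $3$ in place of $8d+3$.

Set $A_{-1}=0$. Both $A_m$ and $A_{m-1}$ approximate $g$ on the ball of $w_m$, so
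$$\|\nabla A_m-\nabla A_{m-1}\|\le C\delta_{m-1}/\ell_m=C\lambda^{2-b}a_m/\ell_m.\tag{15}$$
This has two consequences.

First, the derivative of $P_i$ in each coordinate of $x''$ is at most
$$\sum_{m\le i}\Big(C\lambda^{2-b}-\frac1{2d}\Big)\frac{a_m}{\ell_m}\le0.$$
Hence $P_i(x',0)\ge P_i(x)$.

Second, subtract the vectors in (14) for $m=i$ and $m=i-1$, the latter being zero if $i=0$. Using (15) and $\ell_i\le\rho_i$ for $i\ge1$, we obtain
$$\|x'-U-w_i\|\le C(\lambda^{2-b}+\lambda)\ell_i.$$
This constant does not depend on $C_*$. We may therefore fix $C_*$ in (10) so that the point $w$ of the next lattice nearest to $x'-U$ is a child of $w_i$.

The distance from $w$ to $x'-U$ is at most $\sqrt d\,\rho_{i+1}/2$. By (14) for $m=i$,
$$H_i(U+w)\ge M_i-\big(2+\tfrac32\sqrt d+\tfrac d4\big)\delta_i\ge M_i-4d\,\delta_i.$$
Adding $\phi_{i+1}(U+w)=a_{i+1}$ proves (12) at level $i+1$.

**Step 4: the needles are not found.** For $i\in I$, let $t_i=\lfloor\kappa_i^{-j}/i^2\rfloor$. Let $Q_i$ be the set of $x$ such that $x'$ is within $\ell_i$ of $U+\rho_i(\mathbb Z^j+S_i)$. Outside $Q_i$, the function $f=f_0+g$ equals $H_{i-1}$.

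Run the algorithm on $H_{i-1}$. Its queries are independent of $S_i$. The probability that one of the first $t_i$ queries lies in $Q_i$ is therefore at most
$$t_i(2\kappa_i)^j\le2^j/i^2.$$
If none does, the algorithm makes the same queries on $f$, and sees only values at most $M_{i-1}$.

Since $\max f\ge M_i$, the Borel–Cantelli lemma and (12) show that, almost surely on $\mathcal G$,
$$r_{t_i}\ge a_i/2\quad\text{for all large }i\in I.$$
We have $t_i=\lambda^{-j\theta''i/\nu+o(i)}$ and $j\theta''/(\nu z')>b$. Hence $a_i/2\ge t_i^{-1/z'}$ for large $i\in I$.

By Fubini's theorem over the algorithm's random seed, $f$ belongs to the set in (b) with probability at least $\frac12$. This is the required contradiction. If $j=d$, then $f=g$ on $\partial\mathcal D$ while $\max f\ge\max g+a_0/2$, so all maximizers are interior. ∎

### E. Proof of Corollary 3

The bracket in (3) is increasing in $b$ for $b\le1$, and affine in $1/b$ for $b\ge1$. Its maximum is thus attained at $\min(1,\gamma_j)$ or at $\gamma_j$. Substituting $p=2$ gives the stated values. They show that $z>0$ exactly when $\nu<3/2$, and that $z\le1$ exactly when $\nu\ge d/(d+1)$.

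The threshold for exponential convergence follows from Theorem 2(b) and (c). The lower bound on the cumulative exponent follows from Theorem 2(b) and $R_T\ge Tr_T$.

For the upper bound, put $\bar z=\max(z,1)$. Let $\alpha=\nu$ if $\nu<1$, and $\alpha=\frac12$ otherwise. Every $f\in\mathcal H_\nu$ is $\alpha$-Hölder. For almost every $f$,
$$N_k\le h^{-\alpha\bar z-o(1)},\qquad h=2^{-k}.\tag{16}$$
This is trivial for a vertex maximizer. Otherwise, in the notation of Appendix C, there are four cases.

- If $\nu\ge1$, then $z\le\frac16$, and (6) and (9) give $N_k\le h^{-1/3-o(1)}$.
- If $\nu<1$ and $j\ge2$, then (8) with $q=j$ gives $N_k\lesssim h^{-\nu z_j}$.
- If $\nu\le\frac12$ and $j=1$, then (7) and $\eta\lesssim h^\nu$ give $N_k\lesssim h^{-\nu z_1}$.
- If $\frac12<\nu<1$ and $j=1$, take the geometric mean of (7) and (8), with $q=2$ and weight $1/(s_1+1)$ on (8). This gives $N_k\lesssim h^{-(3-2\nu)/(3+2\nu)}\le h^{-1/2}$.

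Fix $\epsilon>0$ and work in epochs of doubling length. In an epoch of length $T$, run a single beam down to level $K=\lceil\log_2T/(\alpha\bar z)\rceil$. At level $k$, keep the best $\lceil T^\epsilon2^{k\alpha\bar z}\rceil$ points, and then discard those more than $T^\epsilon2^{-k\alpha}$ below the best. Spend any remaining time at the best point found.

By (16) and Hölder continuity, in all sufficiently long epochs the beam keeps $y_k$ at every level it completes. Each evaluation at level $k+1$ then costs $\mathcal O(T^\epsilon2^{-k\alpha})$. The regret of the epoch is at most
$$\mathcal O\Big(T^{2\epsilon}\sum_{k\le K}2^{k\alpha(\bar z-1)}+T2^{-K\alpha}\Big)=\mathcal O\big(T^{1-1/\bar z+3\epsilon}\big).$$
Summing over epochs completes the proof, since $\epsilon$ is arbitrary. ∎
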